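# A SHORT PROOF OF THE ACCURACY AND ACCEPTANCE OF INEXACT INTERIOR POINT STEPS FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morini and Simoncini bounded the error in an interior point step computed from an approximate solution of the augmented system, and gave conditions on the residual and the centering parameter under which the unit step is accepted. Their results concern inequality constrained convex quadratic programs and well-centered, nearly feasible iterates close to a nondegenerate, strictly complementary solution. We give a short, self-contained proof of these results. Monotonicity yields an explicit bound on the inverse of the row-scaled augmented matrix, and transposition yields the same bound for the column-scaled matrix. The error and steplength estimates follow from these two bounds, without block inversion or a perturbation argument.

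**Key words.** interior point methods, inexact steps, diagonal scaling, convex quadratic programming.

**1. Introduction.** Interior Point (IP) methods usually obtain their search direction from an augmented linear system, whose condition number typically blows up as the complementarity gap $\mu$ tends to zero. Roundoff, or the early termination of an iterative solver, leaves a residual in this system. One would like to know how much the residual changes the direction, and whether a full step remains possible.

For direct solvers, the work of Forsgren, Gill and Shinnerl [2], M. Wright [8] and S. Wright [9] explains why the ill-conditioning does little harm. For inexact solves, Gondzio [3] proved complexity bounds, and Armand, Benoist and Dussault [1] studied local behavior in nonlinear programming. Our subject is the analysis of Morini and Simoncini [7], which allows a general residual and two ways of recovering the eliminated variables. It culminates in their unit step theorems [7, Theorems 6.3, 6.4]. These build on error bounds for the basic and nonbasic components [7, Propositions 3.3, 4.1, 4.2] and are accompanied by two positivity results [7, Theorems 4.3, 4.4]. We prove all of these statements, under hypotheses implied by theirs. We do not treat their analysis of preconditioners or their comments on problems in standard form.

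The proof in [7], the only one known to us, inverts the augmented matrix by blocks, estimates a diagonal block and its Schur complement by perturbation for small $\mu$, and takes the size of the exact step from [9]. Here these steps are replaced by Lemma 3.1, whose proof amounts to expanding a square. The four steplength theorems are then obtained together.

The ingredients are classical. The weighted inequality in Lemma 3.1 is a standard tool for monotone complementarity problems [6]. It is used to bound the small components of exact steps in [11] and [10, Chapter 7], and second-order terms of inexact steps in [3]. It is also known that, under nondegeneracy, formulations which avoid dividing by small variables need not become ill-conditioned [4, 5]. The expansion of the complementarity products in Section 5 is the usual one [3, 7, 10]. Our contribution is to observe that the weighted inequality controls both the row scaling and the column scaling of the augmented matrix, and that this suffices for the results of [7] listed above.

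Section 2 fixes the setting. Section 3 proves the scaling lemma, Section 4 derives the error bounds, and Section 5 proves the steplength theorem. Section 6 contains closing comments.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the vector of ones, and $(x,y)$ for stacked column vectors. Index sets used as subscripts select subvectors and submatrices. The relation $a=O(\chi)$ means $\|a\|\le C\chi$, where $C$ depends only on the quantities $\gamma,\beta,\ell,L,p,\|M\|,\|M_{BB}^{-1}\|$ of Section 2. The constants $C_0$ and $C_1$ below have the same dependence. In particular, no constant depends on $\mu$, on the centering parameter or on the residual.

**2. Preliminaries.** Let $H\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, let $J\in\mathbb R^{m\times n}$, and consider

$$\min\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx-d=z,\quad x\ge0,\quad z\ge0 .$$

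Let $y$ and $s$ be the dual variables. Put $p=n+m$, $v=(x,y)$, $w=(s,z)$, $V=\operatorname{diag}(v)$, $W=\operatorname{diag}(w)$, and

$$M=\begin{bmatrix}H&-J^T\\ J&0\end{bmatrix},\qquad \xi=Mv-w+(c,-d),\qquad \mu=\frac{v^Tw}{p}.$$

The matrix $M$ is monotone, that is, $u^TMu\ge0$ for all $u$. The optimality conditions are $\xi=0$, $Vw=0$, $(v,w)\ge0$.

At a point $(v,w)>0$, the exact step with centering parameter $\sigma\in[0,1]$ solves

$$M\Delta v^{ex}-\Delta w^{ex}=-\xi,\qquad W\Delta v^{ex}+V\Delta w^{ex}=\sigma\mu e-Vw. \tag{2.1}$$

Eliminating $\Delta w^{ex}$ leaves the augmented system

$$A\Delta v^{ex}=b,\qquad A=M+V^{-1}W,\qquad b=\sigma\mu V^{-1}e-w-\xi. \tag{2.2}$$

For $\gamma\in(0,1)$, the symmetric neighborhood of the central path is

$$\mathcal N(\gamma)=\{(v,w)>0:\ \gamma\mu\le v_iw_i\le\mu/\gamma\ \text{ for all } i\}. \tag{2.3}$$

ASSUMPTION 2.1. *The sets $B,N$ partition $\{1,\dots,p\}$, and $\beta,\ell,L$ are positive constants.*

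A1. *$(v,w)\in\mathcal N(\gamma)$ and $\|\xi\|\le\beta\mu$.*

A2. *$M_{BB}$ is nonsingular. If $B$ is empty, we set $\|M_{BB}^{-1}\|=0$.*

A3. *$v_i\ge\ell$ for $i\in B$, $w_i\ge\ell$ for $i\in N$, and $\|(v,w)\|_\infty\le L$.*

Condition A3 holds near any strictly complementary solution $(v^*,w^*)$, with $B=\{i:v_i^*>0\}$ and $\ell=\frac12\min_i(v_i^*+w_i^*)$. Every iterate admitted in [7] satisfies Assumption 2.1. Indeed, A1 and A2 are contained in Assumptions 2.2 and 2.1 there, and A3 follows from Assumption 3.1 there, which imposes the bounds [7, (2.14)–(2.17)] and an upper bound on $\mu$.

From A1 and A3 we have $\mu\le L^2$ and

$$v_i\le\frac{\mu}{\gamma\ell}\quad(i\in N),\qquad w_i\le\frac{\mu}{\gamma\ell}\quad(i\in B). \tag{2.4}$$

Hence every $r\in\mathbb R^p$ satisfies

$$\|Vr\|\le L\|r_B\|+\frac{\mu}{\gamma\ell}\|r_N\|. \tag{2.5}$$

**3. Scaling of the augmented system.** The following lemma carries all the linear algebra that we need.

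LEMMA 3.1. *Under Assumption 2.1, the matrix $A$ is nonsingular and*

$$\|(VA)^{-1}\|=\|(AV)^{-1}\|\le\kappa,\qquad \kappa=\frac{1+\|M_{BB}^{-1}\|(1+\|M\|)}{\gamma\ell}.$$

*Proof.* Given $u\in\mathbb R^p$, put $t=Mu$ and $q=VAu=Vt+Wu$. Since $u^Tt\ge0$,

$$\sum_i\frac{(v_it_i)^2+(w_iu_i)^2}{v_iw_i}=\sum_i\frac{q_i^2}{v_iw_i}-2u^Tt\le\sum_i\frac{q_i^2}{v_iw_i}.$$

All denominators lie in $[\gamma\mu,\mu/\gamma]$, so $\mu$ cancels and

$$\|Vt\|^2+\|Wu\|^2\le\|q\|^2/\gamma^2 .$$

By A3, both $\|t_B\|$ and $\|u_N\|$ are at most $\|q\|/(\gamma\ell)$. As $u_B=M_{BB}^{-1}(t_B-M_{BN}u_N)$, we get $\|u\|\le\kappa\|q\|$. Thus $VA$ is nonsingular and $\|(VA)^{-1}\|\le\kappa$.

The orthogonal matrix $E=\operatorname{diag}(I_n,-I_m)$ commutes with $V$ and $W$, and $M^T=EME$. Therefore $(AV)^T=E(VA)E$, so $AV$ and $VA$ have the same singular values. □

Now let $\Delta v$ solve the augmented system with an arbitrary residual $r$,

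$$A\Delta v=b+r, \tag{3.1}$$

and let $\delta v=\Delta v-\Delta v^{ex}$ be its error.

PROPOSITION 3.2. *Under Assumption 2.1,*

$$\|\delta v\|\le\kappa\|Vr\|,\qquad \|V^{-1}\delta v\|\le\kappa\|r\|, \tag{3.2}$$

*and the exact step satisfies*

$$(\Delta v^{ex},\Delta w^{ex})=O(\mu). \tag{3.3}$$

*Proof.* From $A\delta v=r$ we have $\delta v=(VA)^{-1}Vr$ and $V^{-1}\delta v=(AV)^{-1}r$, which gives (3.2). By A1 and A3, the vector $Vb=\sigma\mu e-Vw-V\xi$ has norm at most $(\sqrt p/\gamma+L\beta)\mu$. Hence $\Delta v^{ex}=(VA)^{-1}Vb$ and $\Delta w^{ex}=M\Delta v^{ex}+\xi$ are both $O(\mu)$. □

**4. Accuracy of the recovered step.** Either equation in (2.1) can be used to compute $\Delta w$ from $\Delta v$. We keep the terminology of [7].

I) *Block-wise recovery:* $\Delta w=M\Delta v+\xi$.

II) *Element-wise recovery:* $\Delta w=\sigma\mu V^{-1}e-w-V^{-1}W\Delta v$.

The exact step obeys both formulas, so the error $\delta w=\Delta w-\Delta w^{ex}$ satisfies

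$$\delta w=M\delta v\quad\text{in case I},\qquad W^{-1}\delta w=-V^{-1}\delta v\quad\text{in case II}. \tag{4.1}$$

Combining (4.1) with $A\delta v=r$ and (2.1) gives

$$M\Delta v-\Delta w=-\xi+f,\qquad W\Delta v+V\Delta w=\sigma\mu e-Vw+g, \tag{4.2}$$

where $(f,g)=(0,Vr)$ in case I and $(f,g)=(r,0)$ in case II.

The next statement contains [7, Propositions 3.3, 4.1, 4.2].

PROPOSITION 4.1. *Under Assumption 2.1, let $\Delta v$ satisfy (3.1) and put $R=\|r_B\|+\mu\|r_N\|$. Then*

$$\begin{aligned}
\delta v&=O(R), & (\delta v)_N&=O(\mu\|r\|) &&\text{in both cases},\\
\delta w&=O(R) & & &&\text{in case I},\\
\delta w&=O(\|r\|), & (\delta w)_B&=O(\mu R) &&\text{in case II}.
\end{aligned}$$

*After adding $O(\mu)$, each bound also holds for the corresponding part of $(\Delta v,\Delta w)$.*

*Proof.* The first line is (3.2) combined with (2.5) and (2.4). The second follows from $\delta w=M\delta v$. In case II, (4.1) and (3.2) give $\|\delta w\|\le L\kappa\|r\|$. For $i\in B$ we also have $|\delta w_i|=(w_i/v_i)|\delta v_i|\le\mu|\delta v_i|/(\gamma\ell^2)$, which completes the third line. The last assertion follows from (3.3). □

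**5. Acceptance of the unit step.** Put $(v(\alpha),w(\alpha))=(v,w)+\alpha(\Delta v,\Delta w)$, and let $\mu(\alpha)$ and $\xi(\alpha)$ be the gap and the infeasibility at this point. Given $\rho\in(0,1)$ and $\tau>0$, the acceptance tests used in [7] are

$$(v(\alpha),w(\alpha))\in\mathcal N(\gamma),\qquad \mu(\alpha)\ge(1-\alpha)\mu, \tag{5.1}$$

$$\mu(\alpha)\le\rho\mu,\qquad \|\xi(\alpha)\|\le\tau\mu(\alpha). \tag{5.2}$$

The complementarity products along the step are controlled by the single number

$$\theta=\frac1\mu\max_i\big(|g_i|+|\Delta v_i\Delta w_i|\big).$$

LEMMA 5.1. *Under Assumption 2.1, there is a constant $C_0\ge1$ such that $\theta\le\nu$ whenever $\nu\le1$, where*

$$\nu=\begin{cases}\|Vr\|_\infty/\mu+C_0\mu&\text{in case I},\\ C_0(\mu+\|r\|)&\text{in case II}.\end{cases}$$

*Proof.* In case I we may assume $\|Vr\|_\infty\le\mu$. Then $(\Delta v,\Delta w)=O(\mu)$ by (3.2), (3.3) and (4.1). So $\Delta v_i\Delta w_i=O(\mu^2)$, while $g=Vr$.

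In case II we may assume $\|r\|\le1$, and $g=0$. The same three relations give

$$|\Delta v_i|\le O(\mu)+\kappa\|r\|v_i,\qquad |\Delta w_i|\le O(\mu)+\kappa\|r\|w_i .$$

Multiplying, and using $v_i,w_i\le L$ and $v_iw_i\le\mu/\gamma$, we get $\Delta v_i\Delta w_i=O(\mu^2+\mu\|r\|)$. □

LEMMA 5.2. *Let $(v,w)\in\mathcal N(\gamma)$, let the step satisfy (4.2), and suppose that $\theta<\sigma$. Then $(v(\alpha),w(\alpha))>0$ for all $\alpha\in[0,1]$, and $|\mu(1)-\sigma\mu|\le\theta\mu$. If also $(1+\gamma)\theta\le(1-\gamma)\sigma$, then (5.1) holds for all $\alpha\in[0,1]$.*

*Proof.* For $\alpha\in[0,1]$, the second equation in (4.2) gives

$$v_i(\alpha)w_i(\alpha)=(1-\alpha)v_iw_i+\alpha\mu h_i,\qquad h_i=\sigma+\frac{g_i+\alpha\Delta v_i\Delta w_i}{\mu}\in[\sigma-\theta,\sigma+\theta].$$

These products are positive throughout $[0,1]$, so no factor changes sign. Averaging gives $\mu(\alpha)=(1-\alpha)\mu+\alpha\mu\bar h$, where the mean $\bar h$ of the $h_i$ also lies in $[\sigma-\theta,\sigma+\theta]$. This proves the bound on $\mu(1)$ and the inequality $\mu(\alpha)\ge(1-\alpha)\mu$.

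The additional hypothesis says that $\sigma-\theta\ge\gamma(\sigma+\theta)$, whence $\gamma\bar h\le h_i\le\bar h/\gamma$. Multiplying by $\alpha\mu$ and adding $1-\alpha$ times the inequalities in (2.3), we obtain $\gamma\mu(\alpha)\le v_i(\alpha)w_i(\alpha)\le\mu(\alpha)/\gamma$. □

We can now prove the main theorem. Part (i) gives [7, Theorems 4.3, 4.4], and part (ii) gives [7, Theorems 6.3, 6.4].

THEOREM 5.3. *Under Assumption 2.1, let $\sigma\in[0,1]$, let $\Delta v$ satisfy (3.1), and let $C_0$ be as in Lemma 5.1.*

*(i) There is a constant $C_1$ such that $(v(\alpha),w(\alpha))>0$ for all $\alpha\in[0,1]$, provided that*

$$\sigma\ge\begin{cases}C_1\big(\mu+\|r_N\|+\mu^{-1}\|r_B\|\big)&\text{in case I},\\ C_1\big(\mu+\|r_B\|+\|r_N\|\big)&\text{in case II}.\end{cases}$$

*(ii) Let $\eta\ge0$ and $\sigma\le2\rho/(3-\gamma)$. Suppose that*

$$\|Vr\|_\infty\le\eta\mu,\qquad \sigma\ge\frac{2(\eta+C_0\mu)}{1-\gamma}\qquad\text{in case I},$$

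$$\|r\|\le\eta\mu,\qquad \sigma\ge\frac{2C_0(1+\eta)\mu}{1-\gamma}+\frac\eta\tau\qquad\text{in case II}.$$

*Then (5.1) holds for all $\alpha\in[0,1]$ and (5.2) holds for $\alpha=1$. In particular, the unit step is accepted.*

*Proof.* (i) Take $C_1>\max\{C_0,L,1/(\gamma\ell)\}$. In both cases $\nu<\sigma\le1$, where in case I we use (2.5). Lemma 5.1 gives $\theta<\sigma$, and Lemma 5.2 applies.

(ii) In both cases the hypotheses give $0<\nu\le(1-\gamma)\sigma/2$. By Lemma 5.1, $\theta\le\nu\le(1-\gamma)\sigma/2$. Lemma 5.2 then yields (5.1) and

$$\mu(1)\le(\sigma+\theta)\mu\le\tfrac12(3-\gamma)\sigma\mu\le\rho\mu .$$

By (4.2), $\xi(1)=f$, which vanishes in case I. In case II we have $\sigma-\theta\ge\sigma-\nu\ge\eta/\tau$, so

$$\|\xi(1)\|=\|r\|\le\eta\mu\le\tau(\sigma-\theta)\mu\le\tau\mu(1).\qquad\square$$

REMARK 1. The proofs in [7, Section 6] express the thresholds through $\theta_1=\|\Delta v\|\,\|\Delta w\|$. They require $\sigma\ge\frac{2}{1-\gamma}(\eta+\theta_1/\mu)$ in case I and $\sigma\ge\frac{2}{1-\gamma}\,\theta_1/\mu+\eta/\tau$ in case II, with $\eta\in(0,1)$. The argument for (ii) covers these exact thresholds too, since by definition $\theta\le\eta+\theta_1/\mu$ and $\theta\le\theta_1/\mu$, respectively. In [7, Theorems 4.3, 4.4], a factor $\gamma$ multiplies an unspecified constant that itself depends on $\gamma$. Here the two are merged into $C_1$.

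REMARK 2. In case I, part (ii) covers both the Euclidean and the maximum norm stopping test. In case II, the test $\|r\|_\infty\le\eta\mu$ is covered by replacing $\eta$ with $\sqrt p\,\eta$. This gives [7, Remarks 2, 3].

REMARK 3. Let $\eta\in(0,1)$. In case I with $\|Vr\|\le\eta\mu$, relations (3.2) and (4.1) give $(\delta v,\delta w)=O(\eta\mu)$. In case II with $\|r\|\le\eta\mu$, Proposition 4.1 gives the same bound, and also shows that $(\delta v)_N$ and $(\delta w)_B$ are $O(\eta\mu^2)$. By Lemmas 5.1 and 5.2, positivity holds when $\sigma>\eta+C_0\mu$ and when $\sigma>2C_0\mu$, respectively. This gives [7, Corollaries 6.1, 6.2].

**6. Conclusions.** Under Assumption 2.1, scaling either the rows or the columns of the augmented matrix by the current vector $v$ gives a matrix whose inverse has norm at most $\kappa$, independently of $\mu$. The row scaling bounds the absolute error of $\Delta v$ by the scaled residual. The column scaling bounds its error relative to $v$ by the unscaled residual. These two facts, together with one expansion of the complementarity products, account for the accuracy, positivity and unit step theorems of [7].
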